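# Minimax Dynamic Regret for Unconstrained Linear Bandits via Vector Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax dynamic regret of unconstrained adversarial linear bandits for every pair of norms on the losses and the comparators. Against adaptive losses and comparators with $S$ switches, it equals $\lambda\sqrt{(1+S)T}$ up to factors polylogarithmic in the dimension $d$, whenever $T\ge 2d^2(1+S)$. Here $\lambda$ is the value of an explicit convex program, and it agrees up to such factors with the *vector balancing constant* of the two norms. The upper bound has no logarithmic factors. It is attained by one algorithm that does not know $S$, allows comparators chosen in hindsight, and makes $O(\log T)$ linear optimization calls per round. For hindsight comparators and $T\ge160d^3(1+S)$, this algorithm is optimal within $O(\sqrt{\log d})$ in every geometry, and within a universal constant when the losses are bounded in a Euclidean norm.

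## 1 Introduction

An unconstrained linear bandit is a game of $T$ rounds. In round $t$ a learner picks any $w_t\in\mathbb R^d$, while an adversary who has seen the past picks a loss vector $\ell_t$. The learner pays $\langle \ell_t,w_t\rangle$ and observes nothing else. Its dynamic regret against comparators $u_1,\dots,u_T$ is
$$R_T(u_{1:T})=\sum_{t=1}^T\langle \ell_t,w_t-u_t\rangle .$$

Rumi, Jacobsen, Cesa-Bianchi and Vitale (2026) showed that the freedom to rescale actions is a real resource in this game. In Euclidean geometry it gives regret $\tilde O(\sqrt{d(1+S)T})$ against comparators with $S$ switches, without knowledge of $S$. The analogous guarantee is impossible for finitely many arms and an adaptive adversary (Marinov and Zimmert, 2021). This raises a basic question. Once actions are unconstrained, what property of a bandit problem determines its regret?

To state the question precisely, fix origin-symmetric convex bodies $L,U\subset\mathbb R^d$. Losses lie in $L$. Comparators are measured in the norm $\|\cdot\|$ with unit ball $U$, whose dual norm is $\|x\|_*=\max_{u\in U}\langle x,u\rangle$. Let $\mathcal U_S$ be the set of sequences in $U$ with at most $S$ switches. The comparator can be fixed obliviously or chosen in hindsight, which gives two minimax values:
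$$\mathcal V^{\rm obl}_{T,S}=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \max_{u_{1:T}\in\mathcal U_S}\mathbb E\,R_T(u_{1:T}),\qquad 
\mathcal V^{\rm hind}_{T,S}=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\max_{u_{1:T}\in\mathcal U_S}R_T(u_{1:T}).$$
Both players may randomize, and the learner's actions need only be integrable. The first value corresponds to the model of Rumi et al.

### 1.1 Contributions

Let $g$ be a standard Gaussian vector, and define
$$f(A)=\mathbb E\|A^{-1/2}g\|_*,\qquad \lambda=\min\{f(A):\ A\succ0,\ z^\top Az\le1\text{ for all }z\in L\}.\tag{1}$$
Thus $\lambda$ is the Gaussian width of $U$, measured relative to the best ellipsoid containing $L$. Write $\Gamma=1+\log(5d)$.

**Theorem 1.** *There are universal constants $c,C>0$ such that the following hold for all $L$ and $U$.*

*(a) For all $T$ and $S$, $\ \mathcal V^{\rm obl}_{T,S}\le\mathcal V^{\rm hind}_{T,S}\le C\lambda\sqrt{(1+S)T}$. One algorithm, with actions in $4U$, attains this for all $S$ at once.*

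*(b) If $T\ge160d^3(1+S)$, then $\mathcal V^{\rm hind}_{T,S}\ge c\,\Gamma^{-1/2}\lambda\sqrt{(1+S)T}$. If $L$ is an ellipsoid, the factor $\Gamma^{-1/2}$ can be removed.*

*(c) If $T\ge2d^2(1+S)$, then $\mathcal V^{\rm obl}_{T,S}\ge c\,\Gamma^{-4}\lambda\sqrt{(1+S)T}$.*

The answer also has a combinatorial form. The vector balancing constant, a central quantity in discrepancy theory, is
$$\mathrm{vb}=\sup_{n}\ \sup_{z_1,\dots,z_n\in L}\ \min_{\varepsilon\in\{\pm1\}^n}\Big\|\sum_{i}\varepsilon_iz_i\Big\|_* .$$
For $T\ge2d^2(1+S)$ we obtain
$$c\,\Gamma^{-3/2}\,\mathrm{vb}\ \le\ \frac{\mathcal V^{\rm obl}_{T,S}}{\sqrt{(1+S)T}}\ \le\ \frac{\mathcal V^{\rm hind}_{T,S}}{\sqrt{(1+S)T}}\ \le\ C\,\Gamma^{5/2}\,\mathrm{vb}.\tag{2}$$
For example, the factor $\sqrt d$ for coordinatewise bounded losses and $\ell_1$-bounded comparators matches the $\sqrt d$ in Spencer's (1985) theorem. To our knowledge, the characterization is new even for static regret.

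The algorithm can also be made fully comparator-adaptive. Theorem 5 removes the need to know the size of the comparator, replaces switches by path-length, and keeps the learner's total loss below a chosen $\epsilon$ surely.

### 1.2 Related Works

**Unconstrained linear bandits.** Van der Hoeven, Cutkosky and Luo (2020) brought the scale/direction decomposition of Cutkosky and Orabona (2018) to bandit feedback. Luo et al. (2022) obtained switching bounds for known $S$, and Rumi et al. (2026) removed that knowledge by sampling among comparator-adaptive learners. Jacobsen, Baudry, Ito and Cesa-Bianchi (2026) obtained Euclidean path-length and high-probability bounds, allowed data-dependent comparators, and described lower bounds as largely open. Lower bounds for a bounded action set do not transfer to this setting, because an unconstrained learner can amplify a weak signal with a large bet.

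**Geometry and regret.** With full information, the regret for a pair of norms is governed by martingale type (Srebro, Sridharan and Tewari, 2011). For constrained bandits the dependence on geometry is more delicate (Shamir, 2015; Bubeck, Cohen and Li, 2018). Recent constrained results include high-probability $\tilde O(\sqrt{dT})$ regret on the Euclidean ball (Mayo, 2026), perturbed-leader methods for general action sets (Wei, 2026), and adaptation to unknown $S$ in oblivious multi-armed bandits (Zhang, 2026). Gaussian widths defined by designs on the action set appear in stochastic pure exploration (Katz-Samuels et al., 2020).

**Vector balancing and estimation.** The quantity $\lambda$ is due to Dadush, Nikolov, Talwar and Tomczak-Jaegermann (2018), who introduced it as the best bound obtainable from Banaszczyk's (1998) theorem. They formulated it as a convex program and compared it with $\mathrm{vb}$. Related factorization norms govern locally private estimation (Edmonds, Nikolov and Ullman, 2020). Bounding the trace of the Fisher information is an established method under communication constraints (Barnes, Han and Özgür, 2020). In our setting each observation is an exact real number, so that bound has to come from the choice of loss distribution.

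**Notation.** We write $|\cdot|$ for the Euclidean norm, $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. The path-length is $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|$, and $G=\max_{z\in L}\|z\|_*$. Universal constants $c,C$ may change from line to line.

## 2 Tracking Comparators via Gaussian Smoothing

Let $A$ attain (1). In this section and the next we change variables by $\ell\mapsto A^{1/2}\ell$ and $w\mapsto A^{-1/2}w$, which preserves losses and feedback. In the new coordinates,
$$|\ell_t|\le1,\qquad \mathbb E\|g\|_*=\lambda,\qquad \|x\|_*\le2\lambda|x| .\tag{3}$$
The last inequality holds because $|u|=\sqrt{\pi/2}\,\mathbb E|\langle g,u\rangle|\le2\lambda$ for $u\in U$. Any other feasible $A$ can be used, with $f(A)$ in place of $\lambda$.

Let $u^\star(\theta)\in\arg\max_{u\in U}\langle\theta,u\rangle$. Following Abernethy et al. (2014), we use the smoothed potential and its Bregman divergence
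$$\Phi_\sigma(\theta)=\mathbb E\|\theta+\sigma g\|_*,\qquad D_\sigma(\theta;x)=\Phi_\sigma(\theta+x)-\Phi_\sigma(\theta)-\langle\nabla\Phi_\sigma(\theta),x\rangle .$$
The function $\Phi_\sigma$ is smooth and convex. It satisfies $\Phi_\sigma\ge\|\cdot\|_*$, $\Phi_\sigma(0)=\sigma\lambda$, and $\nabla\Phi_\sigma(\theta)=\mathbb E\,u^\star(\theta+\sigma g)\in U$. In particular $0\le D_\sigma(\theta;x)\le2\|x\|_*$.

The next lemma shows that a Gaussian increment is charged only for its largest variance, whatever the dimension.

**Lemma 2.** *If $x$ is Gaussian with mean $\bar x$ and covariance $\Sigma\preceq\tau^2I$, then $\mathbb E D_\sigma(\theta;x)\le(|\bar x|^2+\tau^2)\lambda/(2\sigma)$.*

*Proof.* Gaussian integration by parts gives
$$\operatorname{tr}\nabla^2\Phi_\sigma(\theta)=\sigma^{-1}\mathbb E\langle g,u^\star(\theta+\sigma g)\rangle\le\lambda/\sigma.$$
The Hessian is positive semidefinite, so $D_\sigma(\theta;\bar x)\le|\bar x|^2\lambda/(2\sigma)$. Gaussian interpolation gives
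$$\mathbb ED_\sigma(\theta;x)-D_\sigma(\theta;\bar x)=\frac12\int_0^1\mathbb E\operatorname{tr}\big[\Sigma\,\nabla^2\Phi_\sigma(\theta+\bar x+\sqrt s(x-\bar x))\big]ds\le\frac{\tau^2\lambda}{2\sigma}.\qquad\blacksquare$$

To follow a moving comparator, the learner must forget. Given loss vectors $x_1,\dots,x_T$, the *clipped leader* with parameter $\sigma$ starts at $\theta_1=0$, predicts $\bar m_t=2\nabla\Phi_\sigma(\theta_t)$, and updates
$$\theta_{t+1}=\Pi(\theta_t-x_t),\qquad \Pi(\theta)=\theta\cdot\min\{1,\,2\sigma\lambda/\|\theta\|_*\}.$$
The factor 2 in the prediction is available because actions are unconstrained, and it is what makes clipping free.

**Proposition 3.** *For all $x_{1:T}$ in $\mathbb R^d$ and all $u_{1:T}$ in $U$,*
$$\sum_t\langle x_t,\bar m_t-u_t\rangle\le2\sigma\lambda(1+P_T)+2\sum_tD_\sigma(\theta_t;-x_t).$$

*Proof.* Let $\Psi_t(\theta)=2\Phi_\sigma(\theta)-\langle\theta,u_t\rangle$, so that $\Psi_t(\theta)\ge\|\theta\|_*$. If $\|\theta\|_*>2\sigma\lambda=\Psi_t(0)$, then $\Psi_t(\theta)>\Psi_t(0)$. Convexity on the segment $[0,\theta]$ therefore gives $\Psi_t(\Pi(\theta))\le\Psi_t(\theta)$ for every $\theta$. Hence
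$$\langle x_t,\bar m_t-u_t\rangle-2D_\sigma(\theta_t;-x_t)=\Psi_t(\theta_t)-\Psi_t(\theta_t-x_t)\le\Psi_t(\theta_t)-\Psi_t(\theta_{t+1}).$$
The right side sums to at most $\Psi_1(0)+\sum_{t\ge2}\langle\theta_t,u_{t-1}-u_t\rangle\le2\sigma\lambda(1+P_T)$. ∎

## 3 Linear Bandits in Arbitrary Norms

We use the sampling idea of Rumi et al. (2026) with just two participants. The first only explores. It plays a symmetric random direction, so its expected loss is zero. The second only exploits, and doubles its action to compensate for playing half of the time. All values of $\sigma$ then share one loss estimate, so they can be combined as in full information (Zhang, Lu and Zhou, 2018).

> **Algorithm 1: Direction learner**
>
> Let $N=\lceil\log_2(2T)\rceil$ and $\eta=1/(\lambda\sqrt T)$. For $j\in[N]$, keep a clipped leader with parameter $\sigma_j=\sqrt{T/2^j}$ and state $\theta^j_t$. In round $t$:
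>
> 1. Draw independent standard Gaussians $g_t,g_t'$ and a fair bit $b_t$.
> 2. Set $m_t^j=2u^\star(\theta_t^j+\sigma_jg_t')$ and $m_t=\sum_jp_t^jm_t^j$, where $p_t$ is the probability vector with $p^j_t\propto2^{-j}\exp(-\eta\sum_{i<t}\langle\hat\ell_i,m_i^j\rangle)$.
> 3. Play $\beta_t=2m_t$ if $b_t=0$, and $\beta_t=g_t/\|g_t\|$ if $b_t=1$.
> 4. From the feedback, form $\hat\ell_t=2b_t\langle\ell_t,g_t\rangle g_t$ and pass it to every clipped leader.

Each round takes $O(\log T)$ calls to $u^\star$, one evaluation of $\|\cdot\|$, and $O(d\log T)$ further operations in the coordinates (3).

**Proposition 4.** *Algorithm 1 plays in $4U$. Against any adversary there is a random variable $Z\ge0$ with $\mathbb Ee^Z\le4$ such that, almost surely and simultaneously for all $u_{1:T}$ in $U$,*
$$\sum_t\langle\ell_t,\beta_t-u_t\rangle\le C\lambda\sqrt T\big(\sqrt{1+P_T}+Z\big).$$

*Proof.* Let $\mathbb E_t$ condition on the past and on $\ell_t$. Then $\mathbb E_t\hat\ell_t=\ell_t$, $\mathbb E_t\beta_t=\mathbb E_tm_t$, and $\mathbb E_tm_t^j=\bar m_t^j:=2\nabla\Phi_{\sigma_j}(\theta_t^j)$.

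To cover all comparators at once we use ghost iterates (Nemirovski et al., 2009; Jacobsen et al., 2026). For the analysis only, run a second clipped leader with parameter $\sigma_j$ on the vectors $\ell_t-\hat\ell_t$, and call its predictions $\tilde m_t^j$. Let $D_t^j$ and $\tilde D_t^j$ be the divergence terms of Proposition 3 for the two runs.

*Stability.* If $\ell_t=0$, both terms vanish. Otherwise condition also on $b_t$ and $\xi=\langle g_t,\ell_t\rangle/|\ell_t|$. Then $\hat\ell_t$ is Gaussian with mean $2b_t\xi^2\ell_t$ and covariance at most $4b_t\xi^2I$. We have $\mathbb E(2b_t\xi^2)^2=6$, $\mathbb E(1-2b_t\xi^2)^2=5$ and $\mathbb E[4b_t\xi^2]=2$. Lemma 2 therefore gives
$$\mathbb E_tD_t^j\le4\lambda/\sigma_j,\qquad\mathbb E_t\tilde D_t^j\le4\lambda/\sigma_j.$$

*Aggregation.* Put $\delta_t=\eta^{-1}\log\sum_jp_t^j\exp(-\eta\langle\hat\ell_t,m_t^j-m_t\rangle)$. Telescoping the weights gives
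$$\sum_t\langle\hat\ell_t,m_t-m_t^j\rangle\le j/\eta+\sum_t\delta_t.$$
Since $m_t^j\in2U$, we have $0\le\delta_t\le4\|\hat\ell_t\|_*$, and Hoeffding's lemma gives $\delta_t\le2\eta\|\hat\ell_t\|_*^2$.

*Decomposition.* Add the last display to the two instances of Proposition 3. For every $j$ and every $u_{1:T}$ in $U$,
$$\sum_t\langle\ell_t,\beta_t-u_t\rangle\le j\lambda\sqrt T+4\sigma_j\lambda(1+P_T)+\sum_tY_t^j,\tag{4}$$
where
$$Y_t^j=\Big[\langle\ell_t,\beta_t\rangle-\langle\hat\ell_t,m_t\rangle+\langle\hat\ell_t,m_t^j-\bar m_t^j\rangle-\langle\ell_t-\hat\ell_t,\tilde m_t^j\rangle\Big]+\delta_t+2D_t^j+2\tilde D_t^j .$$
The variables $Y_t^j$ do not involve the comparator. The bracket has conditional mean zero, because $g'_t$ is independent of $(b_t,g_t)$.

*Concentration.* By (3) and Gaussian concentration, $\|g_t\|_*$ has sub-Gaussian norm $O(\lambda)$. So $\|\hat\ell_t\|_*\le2|\langle\ell_t,g_t\rangle|\,\|g_t\|_*$ has conditional sub-exponential norm $O(\lambda)$. It follows that
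$$\mathbb E_tY_t^j\le C\lambda/\sqrt T+16\lambda/\sigma_j.$$
Also $|Y_t^j|\le C(\lambda+\|\hat\ell_t\|_*)$. Hence there is a universal $C_1$ with
$$\mathbb E_t\exp\big(s(Y_t^j-\mathbb E_tY_t^j)\big)\le\exp(C_1^2\lambda^2s^2)\qquad\text{for }|s|\le1/(C_1\lambda).$$
Thus $Z_j=\sum_t(Y_t^j-\mathbb E_tY_t^j)/(C_1\lambda\sqrt T)$ satisfies $\mathbb Ee^{Z_j}\le e$. Define $Z=\log(1+\sum_j2^{-j}e^{Z_j})$. Then $\mathbb Ee^Z\le4$ and $Z_j\le Z+j$, so (4) is at most
$$C\lambda\sqrt T\big(j+2^{-j/2}(1+P_T)+2^{j/2}+Z\big).$$
Since $1+P_T<2T$, some $j\in[N]$ has $2^{j-1}\le1+P_T<2^j$. This choice finishes the proof. ∎

Sequences in $\mathcal U_S$ have $P_T\le2S$, so Proposition 4 proves Theorem 1(a).

To handle comparators of unknown size, we add a scale learner as in van der Hoeven et al. (2020). We use a standard mixture of coin bettors (see Orabona and Pál, 2016). Fix $\epsilon>0$ and let $c_t=\langle\ell_t,\beta_t\rangle/(4G)\in[-1,1]$. For $j\in[N]$ set
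$$W_0^j=\frac\epsilon N,\qquad W_t^j=(1-2^{-j}c_t)W_{t-1}^j,\qquad v_t=\frac1{4G}\sum_j2^{-j}W_{t-1}^j .$$
The learner plays $w_t=v_t\beta_t$. Since $v_t>0$, it can recover $\langle\ell_t,\beta_t\rangle$ from the feedback.

**Theorem 5.** *This learner satisfies $R_T(0)\le\epsilon$ surely. Almost surely, simultaneously for all $u_{1:T}$ in $\mathbb R^d$,*
$$R_T(u_{1:T})\le\epsilon+12GM\sqrt{T\Lambda}+C\lambda\sqrt T\Big(\sqrt{M^2+MP_T}+MZ\Big),$$
*where $M=\max_t\|u_t\|$, $\Lambda=\log(e+4GMTN/\epsilon)$, and $Z$ is as in Proposition 4.*

*Proof.* The learner's total loss is $\epsilon-W$, where $W=\sum_jW_T^j>0$. This proves the first claim. Let $M>0$ and $\Theta=-\sum_tc_t\le T$. Then
$$R_T(u_{1:T})=(\epsilon-W+4GM\Theta)+M\sum_t\langle\ell_t,\beta_t-u_t/M\rangle .$$
Proposition 4 bounds the second term. If $W\ge4GMT$, the first term is at most $\epsilon$.

Otherwise, use $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$. It gives $\Theta\le2^{-j}T+2^j\Lambda$ for every $j\in[N]$. When $\Lambda\le T$, some $2^{-j}$ lies in $[\frac12\sqrt{\Lambda/T},\sqrt{\Lambda/T}]$, and so $\Theta\le3\sqrt{T\Lambda}$. When $\Lambda>T$, the same bound follows from $\Theta\le T$. ∎

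## 4 Lower Bounds

We return to the original coordinates. A lower bound faces two obstacles. First, a real number can carry a great deal of information: if the losses come from a finite set, one observation can reveal the entire loss vector (Shamir, 2015). Second, the learner can multiply any small advantage by an arbitrarily large stake. We deal with these in turn.

**Limiting the information.** A *design* of dimension $k\le d$ is a matrix $B\in\mathbb R^{d\times k}$ together with a finitely supported random vector $\psi\in\mathbb R^k$ such that
$$\mathbb E\psi\psi^\top=I,\qquad|\psi|^2\le2k,\qquad B\psi\in L .$$
Under $\mathbb P_0$, draw independently $\psi$, a uniform $s\in[-1,1]$, and a uniform $\xi$ in the Euclidean unit ball of $\mathbb R^k$. Set
$$X=\tfrac12B(s\psi+\xi).$$
For any $|x|\le1$ we have $Bx=\mathbb E[\langle x,\psi\rangle B\psi]$ and $\mathbb E|\langle x,\psi\rangle|\le1$, so $Bx\in L$. Hence $X\in L$.

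Let $\mathcal D$ be the convex set of $\alpha\in\mathbb R^k$ with $|\langle\alpha,\psi\rangle|\le1/2$ almost surely. For $\alpha\in\mathcal D$, let $\mathbb P_\alpha$ have density $1+\operatorname{sgn}(s)\langle\alpha,\psi\rangle$ with respect to $\mathbb P_0$. Then $\mathbb E_\alpha X=B\alpha/4$.

For a fixed action $w$, the observation $y=\langle w,X\rangle$ has likelihood ratio
$$1+\langle\alpha,\zeta\rangle,\qquad\text{where }\ \zeta=\mathbb E_0[\operatorname{sgn}(s)\psi\mid y].$$
Note that $\mathbb E_0\zeta=0$, and that $|\langle\alpha,\zeta\rangle|\le1/2$ for $\alpha\in\mathcal D$.

When $B[-1,1]^k\subset L$ we also use a *cube variant*, in which $\psi$ is uniform on $\{\pm1\}^k$ and $\xi$ is uniform on $[-1,1]^k$. All the properties above continue to hold.

**Lemma 6.** *For every $w\in\mathbb R^d$, $\ \mathbb E_0|\zeta|^2\le\Gamma$. In the cube variant, $\mathbb E_0|\zeta|^2\le4$.*

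*Proof.* If $B^\top w=0$, then $\zeta=0$. Otherwise rescale the observation to $y=s\langle a,\psi\rangle+\langle a,\xi\rangle$ with $|a|=1$.

Let $p_\psi$ be the density of $y$ given $\psi$. It is even and log-concave, so $p_\psi(y)\le1/(2|y|)$. It is at most $\sqrt k$, because this bounds the density of $\langle a,\xi\rangle$. It vanishes for $|y|>\frac52\sqrt k$.

Put $p=\mathbb E_\psi p_\psi$ and $q_\psi(y)=p_\psi(y)\,\mathbb E_0[\operatorname{sgn}(s)\mid\psi,y]$. Then $|q_\psi|\le p_\psi$ and $\zeta=\mathbb E_\psi[\psi q_\psi]/p$. The coordinates of $\psi$ are orthonormal, so Bessel's inequality gives
$$\mathbb E_0|\zeta|^2\le\int\frac{\mathbb E_\psi q_\psi^2}{p}\,dy\le\int\max_\psi p_\psi\,dy\le\int_{|y|\le\frac52\sqrt k}\min\Big\{\sqrt k,\frac1{2|y|}\Big\}dy=1+\log(5k).$$

In the cube variant, $\operatorname{sgn}(s)\psi$ is a vector of independent fair signs. Pinsker's inequality in each coordinate and superadditivity of information give
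$$\mathbb E_0|\zeta|^2\le2I(s,\psi\,;y)=2h(y)-2h(\langle a,\xi\rangle).$$
The variable $y$ has variance $2/3$. The variable $\langle a,\xi\rangle$ is log-concave with variance $1/3$, so its density is at most $\sqrt3$. The right side is therefore at most $\log(4\pi e)<4$. ∎

**Neutralizing the stakes.** The adversary draws $\alpha$ from a prior on $\mathcal D$, and then draws $X_1,X_2,\dots$ independently from $\mathbb P_\alpha$. Let $y_t=\langle w_t,X_t\rangle$, with corresponding vectors $\zeta_t$. Let $\mathcal F_t$ be generated by the learner's random seed and $y_1,\dots,y_t$, and put $\bar\alpha_t=\mathbb E[\alpha\mid\mathcal F_t]$. The adversary plays
$$\ell_t=\tfrac12\big(\tfrac14B\bar\alpha_{t-1}-X_t\big)\in L.\tag{5}$$

By induction, $w_t$ is $\mathcal F_{t-1}$-measurable and the feedback $\langle\ell_t,w_t\rangle$ is $\mathcal F_t$-measurable. The posterior given $\mathcal F_t$ is proportional to the prior times $\prod_{i\le t}(1+\langle\alpha,\zeta_i\rangle)$. It depends only on the pairs $(w_i,y_i)$, so the adversary can compute it. Finally, $\mathbb E[\ell_t\mid\mathcal F_{t-1}]=0$. So *every learner has expected loss zero*, however large its actions are.

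It remains to show that a comparator profits from the part of $\alpha$ that has not been learned.

### 4.1 Comparators Chosen in Hindsight

The right design comes from the dual of (1). The convexity and duality used here follow Dadush et al. (2018); we include a short proof.

**Lemma 7.** *There is a finitely supported random vector $z\in L$ such that $\Sigma=\mathbb Ezz^\top$ is invertible, $x^\top\Sigma^{-1}x\le2d$ for all $x\in L$, and $f(A)^2\operatorname{tr}(A\Sigma)\ge\lambda^2/2$ for all $A\succ0$.*

*Proof.* First, $f$ is convex. Any two positive definite matrices are simultaneously diagonalizable by congruence, so along the segment between them $f$ has the form $\mathbb E\|R\operatorname{diag}(a_i^{-1/2})g\|_*$ with $a$ affine. The map $x\mapsto\mathbb E\|R\operatorname{diag}(x)g\|_*$ is convex and even in each coordinate, hence nondecreasing in each $x_i\ge0$. Composing it with the convex maps $a_i\mapsto a_i^{-1/2}$ proves the claim.

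By homogeneity, every $A$ in the convex set $\{f\le1\}$ has $\max_{x\in L}x^\top Ax\ge\lambda^2$. The minimax theorem gives $\Sigma_1$ in the compact set $\mathcal C=\operatorname{conv}\{xx^\top:x\in L\}$ with $\operatorname{tr}(A\Sigma_1)\ge\lambda^2$ whenever $f(A)\le1$. Equivalently, $f(A)^2\operatorname{tr}(A\Sigma_1)\ge\lambda^2$ for all $A\succ0$.

The theorem of Kiefer and Wolfowitz (1960) gives an invertible $\Sigma_2\in\mathcal C$ with $x^\top\Sigma_2^{-1}x\le d$ on $L$. Take $\Sigma=(\Sigma_1+\Sigma_2)/2\in\mathcal C$. ∎

We also use the Gaussian correlation inequality (Royen, 2014): $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ for every centered Gaussian measure $\gamma$ and all closed symmetric convex sets $K,K'$.

**Proposition 8.** *If $T\ge160d^3$, there is an adversary against which every learner has $\mathbb E\max_{u\in U}R_T(u)\ge c\lambda\sqrt{T/\Gamma}$. If $L$ is an ellipsoid, $\Gamma$ can be replaced by $4$.*

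*Proof.* With $z$ and $\Sigma$ from Lemma 7, take the design $B=\Sigma^{1/2}$, $\psi=B^{-1}z$.

If $L$ is an ellipsoid, choose coordinates in which it is the unit ball. Then $\Sigma=O\operatorname{diag}(a_i)O^\top$ with $O$ orthogonal and $\sum_ia_i\le1$. The matrix $B=O\operatorname{diag}(\sqrt{a_i})$ maps the cube into $L$. In this case use the cube variant, and read $\Gamma=4$ below. In both cases $BB^\top=\Sigma$.

Let $\sigma^2=d/(\Gamma T)$ and $r=\sigma\sqrt d$. The prior is $\mathcal N(0,\sigma^2I)$ conditioned on $\Omega=\{|\alpha|\le7r\}$. Since $\Gamma T\ge392d^3$, we have $7r\sqrt{2d}\le1/2$, and so $\Omega\subset\mathcal D$.

*Step 1: reduction to estimation.* Against (5), the expected regret is $\frac12\mathbb E\|\sum_t(X_t-B\bar\alpha_{t-1}/4)\|_*$. Consider also the adversary that plays $\frac12(B\alpha/4-X_t)$. It too gives every learner expected loss zero, and the expected regret against it is $\frac12\mathbb E\|\sum_t(X_t-B\alpha/4)\|_*$.

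Choose between the two adversaries with a fair coin. By the triangle inequality, the expected regret is at least
$$\frac T{16}\,\mathbb E\|B(\alpha-\hat\alpha)\|_*,\qquad\hat\alpha=\frac1T\sum_t\bar\alpha_{t-1}.\tag{6}$$
Here and below, expectations refer to the interaction with (5). The estimate $\hat\alpha$ is $\mathcal F_T$-measurable.

*Step 2: curvature of the posterior.* Let $\chi(x)=-\log(1+x)$ on $[-\frac12,\frac12]$, extended to $\mathbb R$ by its tangent lines. The posterior $\pi$ given $\mathcal F_T$ is proportional to $e^{-F}\mathbf 1_\Omega$, where
$$F(\alpha)=\frac{|\alpha|^2}{2\sigma^2}+\sum_t\chi(\langle\alpha,\zeta_t\rangle).$$
Put $H=\sigma^{-2}I+4\sum_t\zeta_t\zeta_t^\top$. The function $F$ is $\sigma^{-2}$-strongly convex, and $\frac12\alpha^\top H\alpha-F(\alpha)$ is convex.

Each one-round likelihood ratio is at most $3/2$, so Lemma 6 gives $\mathbb E\operatorname{tr}H\le7\Gamma T$. Also $\mathbb E|\alpha|^2\le r^2$. By Markov's inequality, with probability at least $1/2$,
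$$\operatorname{tr}H\le28\Gamma T\qquad\text{and}\qquad\mathbb E_\pi|\alpha|^2\le4r^2.\tag{7}$$
Fix a history for which (7) holds.

*Step 3: removing the truncation.* Let $\alpha^*$ minimize $F$ on $\Omega$. Strong convexity and the divergence theorem give
$$\sigma^{-2}\,\mathbb E_\pi|\alpha-\alpha^*|^2\le\mathbb E_\pi\langle\nabla F(\alpha),\alpha-\alpha^*\rangle\le d,$$
where the boundary term has the right sign because $\Omega$ is convex. With (7), this shows $|\alpha^*|\le3r$. Thus $\alpha^*$ is interior to $\Omega$ and minimizes $F$ globally.

Let $\tilde\pi\propto e^{-F}$ on all of $\mathbb R^d$. The same calculation gives $\mathbb E_{\tilde\pi}|\alpha-\alpha^*|^2\le r^2$. Hence $\tilde\pi(\Omega)\ge15/16$ and $\pi\le\frac{16}{15}\tilde\pi$.

*Step 4: comparison with a Gaussian.* Draw $\alpha,\alpha'$ independently from $\tilde\pi$, and condition on their midpoint $m$. The half-difference $\delta=(\alpha-\alpha')/2$ has density proportional to $e^{-F(m+\delta)-F(m-\delta)}$. By Step 2, its density $\rho$ with respect to $\gamma=\mathcal N(0,(2H)^{-1})$ is even and log-convex.

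The sublevel sets of $\rho$ are therefore symmetric and convex. For any closed symmetric convex $K$, the correlation inequality gives $\gamma(K\cap\{\rho>x\})\le\gamma(K)\gamma(\rho>x)$. Integrating over $x>0$ and then over $m$ shows that $\delta\in K$ with probability at most $\gamma(K)$.

Let $\mu$ be the median of $\|B\delta\|_*$ under $\gamma$, and take $K=\{\delta:\|B\delta\|_*\le\mu\}$. Under $\pi\otimes\pi$, the event $\delta\in K$ has probability at most $\frac12(\frac{16}{15})^2<0.6$. Consequently
$$\mathbb E_\pi\|B(\alpha-\hat\alpha)\|_*\ge\mathbb E_{\pi\otimes\pi}\|B\delta\|_*\ge0.4\,\mu .$$
The median of a norm of a Gaussian vector is at least a universal multiple of its mean. Lemma 7 with $A=B^{-\top}HB^{-1}$ then gives
$$\mu\ge c\,f(A)\ge\frac{c\lambda}{\sqrt{2\operatorname{tr}H}}\ge\frac{c\lambda}{\sqrt{56\Gamma T}} .$$
Substituting into (6) completes the proof. ∎

### 4.2 Oblivious Comparators

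An oblivious comparator may depend on $\alpha$, but it cannot depend on which parts of $\alpha$ the learner chose to measure. We therefore need one map $u(\alpha)$ that correlates with $\alpha-\bar\alpha_t$ under every measurement strategy. Optimal transport supplies such a map.

We use the following form of the functional Santaló inequality (Fathi, 2018, Theorem 1.1 and Eq. (2)). For compactly supported laws on $\mathbb R^k$ with finite entropies, the first of them centered,
$$\max_{\text{couplings}}\mathbb E\langle X,Y\rangle\ge h(X)+h(Y)-k\log(2\pi).\tag{8}$$

**Proposition 9.** *Let $Q$ be a matrix with $k$ linearly independent columns in $L$, and let $K=Q^\top U$. If $T\ge2d^2$, there are an adversary and a random $u\in U$, drawn before play, such that every learner has*
$$\mathbb ER_T(u)\ge\frac{k\operatorname{vol}_k(K)^{1/k}}{32\pi e}\sqrt{\frac T\Gamma}.$$

*Proof.* Use the design $B=Q/\sqrt k$, with $\psi$ uniform on $\{\sqrt ke_1,\dots,\sqrt ke_k\}$. Let $\omega=\sqrt{k/(\Gamma T)}$. Under the prior, the coordinates of $\alpha$ are independent with density $\omega^{-1}\cos^2(\pi x/(2\omega))$ on $[-\omega,\omega]$. Since $\omega\le1/(2\sqrt k)$, the prior is supported in $\mathcal D$.

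By Brenier's (1991) theorem, there is a convex $\varphi$ such that $Y=\nabla\varphi(\alpha)$ is uniform on $K$. Let $u$ be the point of least Euclidean norm in $U$ with $Q^\top u=Y$. Against (5),
$$\mathbb ER_T(u)=\frac1{8\sqrt k}\sum_{t=0}^{T-1}\mathbb E\langle\alpha-\bar\alpha_t,Y\rangle.\tag{9}$$

Fix $t$. The gradient of the log posterior is the score of the prior plus $\sum_{i\le t}\zeta_i/(1+\langle\alpha,\zeta_i\rangle)$. Given $\alpha$, the terms of this sum are martingale differences, and Lemma 6 bounds their second moments by $2\Gamma$. The prior has Fisher information $\pi^2/\omega^2$ per coordinate. So the trace $J_t$ of the Fisher information of the posterior density satisfies
$$\mathbb EJ_t\le\pi^2k/\omega^2+2\Gamma T\le12k/\omega^2 .$$
Stam's (1959) inequality states that $h\ge\frac k2\log(2\pi ek/J)$. With Jensen's inequality and $2\pi e>12$, it gives
$$h(\alpha\mid\mathcal F_t)\ge k\log\omega .$$
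Since $h(\alpha)\le k\log(2\omega)$, we get $I(Y;\mathcal F_t)\le I(\alpha;\mathcal F_t)\le k\log2$. Hence
$$h(Y\mid\mathcal F_t)\ge\log\operatorname{vol}_k(K)-k\log2 .$$

Given $\mathcal F_t$ and any $\kappa>0$, the vector $\kappa(\alpha-\bar\alpha_t)$ is centered, and $Y$ is its image under the gradient of a convex function. Such a coupling maximizes correlation. Applying (8) conditionally and averaging gives
$$\kappa\,\mathbb E\langle\alpha-\bar\alpha_t,Y\rangle\ge k\log\frac{\kappa\,\omega\operatorname{vol}_k(K)^{1/k}}{4\pi}.$$
Choose $\kappa$ so that the logarithm equals $1$. Each summand in (9) is then at least $k\omega\operatorname{vol}_k(K)^{1/k}/(4\pi e)$, which proves the claim. ∎

**Proof of Theorem 1(b), Theorem 1(c) and (2).** Split the game into $1+S$ blocks of length $\lfloor T/(1+S)\rfloor\ge T/(2(1+S))$, and play zero losses in any remaining rounds. Run an independent copy of the adversary in each block, treating the earlier history as part of the learner's seed. The blockwise comparators form a sequence in $\mathcal U_S$, and the regrets add. Proposition 8 now gives (b).

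Apply Proposition 9 in the same way, and fix the values of $\alpha$ in all blocks by averaging. This makes the comparator sequence deterministic and gives
$$\mathcal V^{\rm obl}_{T,S}\ge c\,\nu\sqrt{(1+S)T/\Gamma},\qquad\nu=\sup_{k,Q}\ k\operatorname{vol}_k(Q^\top U)^{1/k}.\tag{10}$$

We now use the two main results of Dadush et al. (2018):
$$\mathrm{vb}\le C\,\Gamma\,\sup_{k,Q}\operatorname{vol}_k\big(\{x:\|Qx\|_*\le1\}\big)^{-1/k},\qquad c\,\mathrm{vb}\le\lambda\le C\,\Gamma^{5/2}\,\mathrm{vb}.$$
They define $\lambda$ through a second moment, which changes it by at most a universal factor. The set in braces is the polar of $K=Q^\top U$. The inequality of Bourgain and Milman (1987), $(\operatorname{vol}K\cdot\operatorname{vol}K^\circ)^{1/k}\ge c/k$, therefore gives $\mathrm{vb}\le C\Gamma\nu$ and $\lambda\le C\Gamma^{7/2}\nu$. Combining these with (10) and part (a) proves (c) and (2). ∎

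The hard comparators have $P_T\le2S$. Taking $S=\lfloor P/2\rfloor$ gives the corresponding lower bounds for a path-length budget $P$.

## 5 Consequences

**Explicit rates.** Suppose that a compact group of orthogonal maps preserves $L$ and $U$ and acts irreducibly. Since $f$ is convex, averaging over the group shows that a multiple of the identity attains (1). Thus $\lambda=\max_{z\in L}|z|\cdot\mathbb E\|g\|_*$, which gives the following values.

| Comparator set $U$ | Loss set $L$ | Order of $\lambda$ |
|---|---|---|
| $\ell_p$ ball, fixed $p\in(1,2]$ | dual ball | $\sqrt d$ |
| $\ell_p$ ball, $p\in[2,\infty]$ | dual ball | $d^{1-1/p}$ |
| $\ell_1$ ball | convex hull of $s$-sparse vectors in $[-1,1]^d$ | $\sqrt{s\log(2d)}$ |
| nuclear norm ball, $m\times m$ | operator norm ball | $m$ |
| operator norm ball, $m\times m$ | nuclear norm ball | $m^{3/2}$ |

The answer is not a function of the dimension and the distance to Euclidean space. The $\ell_1$ and $\ell_\infty$ balls are equally far from Euclidean, yet with dual losses they give $\sqrt{d\log d}$ and $d$.

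**The price of bandit feedback.** Dani, Hayes and Kakade (2007) conjectured that bandit feedback costs at most a factor $\sqrt d$ over full information. Shamir (2015) disproved this, even for symmetric action sets. The conjecture becomes true, for long horizons, once the learner may play in $4U$.

Indeed, let $\Sigma_2$ be as in the proof of Lemma 7. The matrix $(d\Sigma_2)^{-1}$ is feasible in (1), so $\lambda\le\sqrt d\,\mathbb E\|\Sigma_2^{1/2}g\|_*$. On the other hand, take independent symmetric losses in $L$ with covariance $\Sigma_2$. By the central limit theorem, they force expected hindsight regret $(1-o(1))\sqrt T\,\mathbb E\|\Sigma_2^{1/2}g\|_*$ on every full-information learner. By Theorem 1(a), the ratio of the two minimax static regrets is at most $C\sqrt d$ for all large $T$.

**The value of obliviousness.** Rumi et al. (2026) asked whether their assumption of an oblivious comparator can be dropped. By Theorem 1, dropping it costs at most a factor $C\Gamma^4$ in any geometry, provided $T\ge2d^2(1+S)$.

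The size $M$ of the comparator may also be chosen after the game. For $\kappa=C\lambda\sqrt T$, Young's inequality gives $\kappa MZ\le\kappa M\log(1+\kappa M/\epsilon)+\epsilon e^Z$. Theorem 5 then shows that every random comparator sequence satisfies
$$\mathbb ER_T(u_{1:T})\le5\epsilon+\mathbb E\Big[12GM\sqrt{T\Lambda}+\kappa\sqrt{M^2+MP_T}+\kappa M\log(1+\kappa M/\epsilon)\Big].$$

## 6 Discussion

With adaptive losses, an unconstrained linear bandit behaves like an estimation problem. The learner can explore at no expected cost, and the adversary can subtract whatever the learner has found out. What remains is the error of estimating a mean from one linear measurement per sample, and $\lambda$ measures that error.

Several questions remain open. We do not know whether the factor $\sqrt\Gamma$ in Theorem 1(b) is necessary for general $L$. It comes from the number of scales that one observation can distinguish in Lemma 6, and a nonlinear estimator might exploit those scales. The exponent in Theorem 1(c) has not been optimized.

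Our lower bounds also need long segments. Some such condition is unavoidable: for cube comparators and $\ell_1$-bounded losses, playing zero has regret at most $T$, which is below $d\sqrt{(1+S)T}$ when $T<d^2(1+S)$. Shorter segments will need a scale-sensitive version of $\lambda$. Finally, the construction (5) uses adaptive losses, and we make no lower bound claim for loss sequences fixed in advance.
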